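# Dimension-free Mistake Bounds for Linear Rewards under Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron learns a linear reward from demonstrations with at most $\gamma^{-2}$ mistakes in any dimension, provided that each question has a single correct answer that beats the others by margin $\gamma$. Many tasks admit several correct answers. The learner then sees only one of them and cannot tell whether its own answer was wrong. Over $T$ rounds in dimension $d$, the known guarantees for this case are of order $\sqrt{\min\{T,d\}}/\gamma$. We show that the price of multiple correct answers is only logarithmic. Specifically, we give a polynomial-time learner that makes $O(\gamma^{-2}\ln T+\gamma^{-4})$ mistakes in every dimension, without knowing $\gamma$ or $T$. A variant makes $O(\gamma^{-2}\ln d+\gamma^{-4})$ mistakes over an infinite horizon. The leading terms are optimal, and we determine the dimension-free minimax mistake bound to be $\Theta(\gamma^{-2}\ln(e+\gamma^2T))$. In contrast, any learner that ranks answers by a single linear score computed from past rounds can be forced to make $\Omega(\sqrt T/\gamma)$ mistakes, however the score is trained. Our learner runs a weighted logistic regression for each past round and obtains the weights from a least-mean-squares filter that needs no reward feedback.

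## 1 Introduction

Learning from demonstrations is a basic way to train a predictor. In round $t$, a learner receives a set $X_t\subset\mathbb R^d$ of candidate answers and chooses $\hat x_t\in X_t$. It is then shown an answer $x_t\in X_t$ that maximizes an unknown linear reward $\langle w_*,\cdot\rangle$. The classical method is the perceptron [5, 13], started at $w_1=0$:

$$
\hat x_t\in\operatorname*{argmax}_{x\in X_t}\langle w_t,x\rangle,\qquad w_{t+1}:=w_t+x_t-\hat x_t. \tag{P}
$$

Suppose that $\|w_*\|\le1$, each $X_t$ has diameter at most one, and every wrong answer loses at least $\gamma$ in reward. Novikoff's argument bounds the number $M$ of wrong answers by

$$
\gamma M\le\langle w_*,w_{T+1}\rangle\le\|w_{T+1}\|\le\sqrt{\#\{t\le T:\hat x_t\ne x_t\}}. \tag{1}
$$

If the correct answer is unique, the right-hand side is $\sqrt M$. Hence $M\le\gamma^{-2}$, regardless of $d$ and $T$.

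Uniqueness often fails. A sentence has many translations, a specification has many implementations, and a combinatorial problem can have many optimal solutions. A disagreement $\hat x_t\ne x_t$ then does not reveal a mistake. Harmless disagreements inflate the norm in (1) without increasing the alignment, and the guarantee becomes $M\le\sqrt T/\gamma$.

Joshi et al. [10] showed that unobserved mistakes can still be controlled: for a finite class $\mathcal R$ of rewards, $\log_2|\mathcal R|$ mistakes suffice. Their learner keeps one weight per reward. A uniform cover of the linear rewards has $e^{\Omega(d)}$ elements, so applying this approach to a cover loses both the efficiency of (P) and its independence of the dimension. The optimal regret bound for inverse linear optimization [9, 15] gives $M=O(\sqrt d/\gamma)$, which does not improve on (1) in the overparameterized regime $d\ge T$.

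Does the perceptron theorem have an efficient, dimension-free counterpart when several answers are correct? We answer this question affirmatively and identify the necessary dependence on $T$.

**Theorem 1** (Informal version of Corollary 6 and Theorems 7 and 8). *Consider demonstrations of a linear reward with margin $\gamma$ and any number of correct answers per question. There is a learner whose running time in round $t$ is polynomial in $t$, $d$, and $|X_t|$ and which, with high probability, makes*

$$
O\!\left(\frac{\ln T}{\gamma^2}+\frac1{\gamma^4}\right)
$$

*mistakes in $T$ rounds. In high dimension, every learner can be forced to make $\Omega(\gamma^{-2}\ln(\gamma^2T))$ mistakes. Every learner that ranks answers by one linear score computed from past rounds can be forced to make $\Omega(\sqrt T/\gamma)$ mistakes.*

The upper bound does not actually need a margin assumption. For all $\gamma$ simultaneously, it bounds the number of answers that lose at least $\gamma$ in reward. It also tolerates suboptimal demonstrations, and a variant replaces $\ln T$ with $\ln d$ (Theorem 9).

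Section 3 gives the formal statement. The proof starts from the observation that an argument like (1) can be run with nonnegative weights on the rounds. The ideal weights would select the mistakes, which are hidden. We construct polynomially many weight sequences, each of Euclidean norm at most one, that together detect the mistakes for every possible $w_*$. Section 3.1 explains the construction.

### 1.1 Related work

Learning from correct demonstrations was formulated by Joshi et al. [10], and Dewasurendra [6] develops a multiscale form of their reward-hedging scheme. Pour et al. [14] study general hypothesis classes with multiple correct answers under several feedback models. We focus on norm-bounded linear rewards, for which we ask for both polynomial time and independence of the dimension.

With linear rewards, the protocol is also known as online inverse linear optimization or contextual recommendation. First-order methods have regret $O(\sqrt T)$ [1, 17], and geometric methods have regret polynomial in $d$ and logarithmic in $T$ [2, 8]. Sakaue [15] obtained the optimal regret $O(\sqrt d)$, and Gupta et al. [9] attained it in polynomial time. Dividing by $\gamma$ turns these results into mistake bounds. Horizon-independent bounds under a margin are due to Sakaue et al. [16] and Kitaoka [11]. Their conditions separate the demonstrated answer from every other answer and therefore exclude ties. To our knowledge, no polynomial-time learner was known to make $o(\sqrt T)$ mistakes uniformly over the dimension in the presence of ties, even for constant $\gamma$.

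Our construction uses several established tools. Predicting so that no bettor gains wealth is defensive forecasting [20], and the distribution we play is a von Neumann winner [7]. Weighting rounds by time-selection functions is due to Blum and Mansour [3]. We use the energy inequality of the least-mean-squares (LMS) filter [4, 21] and the regret bound of online gradient descent [22]. Trying each data point as a probe for a hidden sparse direction also appears in dictionary learning [18]. The new step is to take the impulse responses of the LMS filter as time-selection functions and to show that they control every large unobserved loss.

### 1.2 Notation

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ the closed unit ball of $\mathbb R^d$. Let $[z]_+:=\max\{z,0\}$ and $\sigma(z):=1/(1+e^{-z})$. For a finite set $X$, $\triangle(X)$ denotes the set of distributions on $X$. We write $g_{1:t}$ for the sequence $(g_1,\dots,g_t)$ and $\mathbb 1[\cdot]$ for an indicator. Asymptotic notation hides only absolute constants.

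## 2 Preliminary on learning from correct demonstrations

In round $t$, the environment chooses a set $X_t\subset\mathbb R^d$ with $1\le|X_t|\le K$ and diameter at most one, together with a demonstration $x_t\in X_t$. Both may depend on all earlier rounds. The learner sees $X_t$, draws $\hat x_t\sim q_t\in\triangle(X_t)$, and then sees $x_t$. It never observes a reward. We write

$$
g_t:=x_t-\hat x_t\in\mathbb B .
$$

**Assumption 1.** There is $w_*\in\mathbb B$ such that $x_t\in\operatorname{argmax}_{x\in X_t}\langle w_*,x\rangle$ for every $t$.

Under this assumption, $\langle w_*,g_t\rangle\ge0$ is the reward lost in round $t$. The demonstrator may choose among the maximizers arbitrarily.

**Definition 2.** For $\gamma\in(0,1]$, the number of *$\gamma$-mistakes* is

$$
M_T(\gamma):=\#\{t\le T:\langle w_*,g_t\rangle\ge\gamma\}.
$$

The instance has *margin* $\gamma$ if $\langle w_*,x_t-x\rangle\in\{0\}\cup[\gamma,1]$ for all $t$ and $x\in X_t$.

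With margin $\gamma$, $M_T(\gamma)$ counts all wrong answers. Our upper bounds do not assume a margin, whereas our lower bounds hold even with one.

**Balanced potentials.** All our learners are generated by a potential on sequences.

**Definition 3.** A nonnegative function $\Phi$ on finite sequences in $\mathbb B$ is a *balanced potential* if $\Phi(\varnothing)\le1$ and

$$
\Phi(G,g)+\Phi(G,-g)\le2\Phi(G)\quad\text{for every sequence $G$ and every $g\in\mathbb B$.}
$$

The learner generated by $\Phi$ plays

$$
q_t\in\operatorname*{argmin}_{q\in\triangle(X_t)}\ \max_{x\in X_t}\ \sum_{x'\in X_t}q(x')\,\Phi(g_{1:t-1},x-x'). \tag{2}
$$

Problem (2) is a linear program with at most $K+1$ variables. The following consequence of the minimax theorem is proved in Appendix A.

**Proposition 4.** *For the learner generated by a balanced potential, $\Phi(g_{1:t})$ is a supermartingale. In particular, $\mathbb E\,\Phi(g_{1:t})\le1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\Phi(g_{1:t})\le1/\delta$ for all $t$.*

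**Examples.** In multilabel prediction with one revealed label, $X_t$ consists of the joint features of an input and each label. In inverse optimization, $X_t$ lists the feasible solutions. For binary classification of $z_t\in\mathbb B$ with label $y_t\in\{\pm1\}$, take $X_t=\{\pm z_t/2\}$ and $x_t=y_tz_t/2$. Assumption 1 then only says that $y_t\langle w_*,z_t\rangle\ge0$. Arbitrarily many points may lie on or near the decision boundary, and $M_T(\gamma)$ counts the errors on points with $|\langle w_*,z_t\rangle|\ge\gamma$.

## 3 Logarithmic mistake bounds in polynomial time

An *anchor* is a triple of integers $(i,j,s)$ with $0\le i\le j$ and $2^j\le s$. It has a learning rate $\lambda=2^i$, a filter rate $\eta=2^{-j}$, and a prior weight $\pi_s:=1/(s^3(s+1))$. It is created at the end of round $s$ with a probe $v_s:=g_s$, a predictor $u_s:=0$, and wealth $W_s:=1$. In each round $t>s$, it computes

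$$
c_t:=\langle v_{t-1},g_t\rangle,\qquad a_t:=\sqrt\eta\,|c_t|,
$$

and updates

$$
\begin{aligned}
v_t&:=v_{t-1}-\eta c_tg_t,\\
u_t&:=u_{t-1}+\lambda\,\sigma\big(-a_t\langle u_{t-1},g_t\rangle\big)\,a_tg_t,\\
W_t&:=W_{t-1}\cdot2\sigma\big(a_t\langle u_{t-1},g_t\rangle\big).
\end{aligned} \tag{3}
$$

The first line is an LMS step with target zero. The second is a gradient step of logistic regression on the weighted example $a_tg_t$. The third is a bet on the sign of $g_t$. We set $W_t:=1$ for $t\le s$ and define

$$
\Phi_{\mathrm{anc}}(g_{1:t}):=\sum_{(i,j,s)}\pi_s\,W_t^{(i,j,s)}. \tag{4}
$$

This potential is balanced. At most $s^2$ anchors are created in round $s$, so $\Phi_{\mathrm{anc}}(\varnothing)\le\sum_s1/(s(s+1))=1$. Moreover, $a_t$ is unchanged when $g_t$ is replaced by $-g_t$, and $\sigma(z)+\sigma(-z)=1$. We call the learner generated by (4) the *anchored learner*.

Anchors that have not yet been created add only a constant to (2). Thus round $t$ requires $O(K(K+d)\,t\ln^2(2t))$ elementary real operations and one linear program. All probes and predictors lie in the span of the past vectors $g_s$, so the learner can also be run with a kernel.

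Our main result holds for all linear rewards at once and makes no assumption on the demonstrations.

**Theorem 5** (Main result). *Run the anchored learner, and let*

$$
C_T(w):=\sum_{t=1}^T[-\langle w,g_t\rangle]_+^2 .
$$

*For any $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds simultaneously for all $T\ge1$, $w\in\mathbb B$, and $\gamma\in(0,1]$:*

$$
\sum_{t=1}^T\big[\langle w,g_t\rangle-\gamma\big]_+^2\le1760\left(\ln\frac{2T}\delta+\frac{1+C_T(w)}{\gamma^2}\right). \tag{5}
$$

We have not optimized the constant. Under Assumption 1, $C_T(w_*)=0$, which gives the mistake bound.

**Corollary 6.** *Suppose Assumption 1. With probability at least $1-\delta$, the anchored learner satisfies*

$$
M_T(\gamma)=O\!\left(\frac{\ln(2T/\delta)}{\gamma^2}+\frac1{\gamma^4}\right)\quad\text{for all $T\ge1$ and $\gamma\in(0,1]$.}
$$

*On the same event, if the instance has margin $\gamma$, then the regret satisfies*

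$$
\sum_{t=1}^T\langle w_*,g_t\rangle=O\!\left(\frac{\ln(2T/\delta)}{\gamma}+\frac1{\gamma^3}\right).
$$

### 3.1 Proof outline

We describe the argument under Assumption 1 with constant $\delta$. The complete proof is in Appendix B. Write $r_t:=\langle w_*,g_t\rangle\ge0$, fix the rates $\lambda$ and $\eta$, and attach the creation round $s$ to each anchor's variables as a first subscript. Telescoping the first line of (3) gives

$$
r_s=\underbrace{\langle w_*,v_{s,T}\rangle}_{\text{(I)}}+\underbrace{\eta\sum_{t=s+1}^Tc_{s,t}\,r_t}_{\text{(II)}}. \tag{6}
$$

Thus the loss in round $s$ either remains in its probe or is accounted for by later losses.

Term (I) can be large for only a few rounds $s$. By transposition, it is the residual of an LMS filter that starts at $w_*$ and runs backward in time. The energy inequality for that filter bounds the sum of squares of (I) over all $s$ by $1/\eta$, independently of $T$.

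Term (II) is controlled by the anchor's wealth. The forward energy inequality gives $\sum_ta_{s,t}^2\le1$, so the anchor's logistic regression has regret at most $\lambda$ against $\lambda w_*$, again independently of $T$. Since $r_t\ge0$, this comparator never loses wealth, and a tie costs it nothing. On the other hand, Proposition 4 keeps the anchor's log-wealth at $O(\ln T)$. Taking $\lambda\asymp\ln T$ yields

$$
\sum_{t>s}\min\{\lambda a_{s,t}r_t,1\}=O(\lambda).
$$

Apart from $O(\ln T)$ exceptional rounds, the terms in (II) therefore contribute only $O(\sqrt\eta)$ in total.

It remains to handle the exceptional rounds. Their coefficients $\eta|c_{s,t}|$ form a matrix with $O(\ln T)$ nonzero entries per row. A second use of the backward filter shows that each column has norm at most $\sqrt\eta$. Hence the operator norm is $O(\sqrt{\eta\ln T})$, and these terms can be absorbed into the left-hand side of (5). Choosing $1/\eta\asymp\ln T+\gamma^{-2}$ completes the argument.

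## 4 Comparison of learners

We now compare Corollary 6 with the best possible guarantees. Table 1 summarizes the results, and Appendices C–E contain the proofs.

**Table 1.** Mistake bounds with margin $\gamma$ and constant failure probability. Here $n:=\min\{T,d/2\}$. The earlier efficient learners need only a linear optimization oracle for $X_t$, whereas ours enumerate $X_t$.

| Learner | Ties allowed | Mistakes | Polynomial time |
|---|---|---|---|
| Perceptron [5, 13] | no | $O(\gamma^{-2})$ | yes |
| First-order methods [1, 17] | yes | $O(\sqrt T/\gamma)$ | yes |
| Gupta et al. [9] | yes | $O(\sqrt d/\gamma)$ | yes |
| Corollary 6 | yes | $O(\gamma^{-2}\ln T+\gamma^{-4})$ | yes |
| Theorem 9 | yes | $O(\gamma^{-2}\ln d+\gamma^{-4})$ | yes |
| Theorem 7(a) | yes | $O(\gamma^{-2}\ln(e+\gamma^2T))$ | not claimed |
| Any learner (Theorem 7(b)) | yes | $\Omega(\gamma^{-2}\ln(2\gamma^2n))$ | n/a |
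| Any score-based learner (Theorem 8) | yes | $\Omega(\sqrt n/\gamma)$ | n/a |

**Arbitrary learners.** Without a restriction on computation, the additive term $\gamma^{-4}$ can be removed, but the logarithm cannot.

**Theorem 7.** *Let $\gamma\in(0,1/4]$.*

*(a) There is a learner, given $T$ and $\gamma$, such that under Assumption 1 and in every dimension,*

$$
\mathbb E\,M_T(\gamma)\le\frac{13\ln(e+\gamma^2T)}{\gamma^2}.
$$

*(b) Suppose $n:=\min\{T,d/2\}\ge\gamma^{-2}$. There is a random instance, fixed before the interaction, with $K=2$ and margin $\gamma$, on which every learner has*

$$
\mathbb E\,M_T(\gamma)\ge\frac{\log_2(2\gamma^2n)}{16\gamma^2}.
$$

*Moreover, $M_T(\gamma)$ is at least half this bound with probability at least $1/3$.*

For $T\ge\gamma^{-2}$, the dimension-free minimax bound is therefore $\Theta(\gamma^{-2}\ln(e+\gamma^2T))$. The anchored learner attains it up to an absolute constant and an additive term independent of $T$.

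**Score-based learners.** Call a learner *score-based* if it computes a vector $w_t$ as a function of the preceding rounds and then plays a distribution satisfying

$$
\langle w_t,x\rangle\ge\langle w_t,x'\rangle\implies q_t(x)\ge q_t(x').
$$

This includes greedy decoding with uniform tie-breaking and softmax sampling at any temperature. The vector $w_t$ may come from gradient descent, maximum likelihood, a cutting-plane method, or any other rule.

**Theorem 8.** *Let $\gamma\in(0,1/4]$ and $n:=\min\{T,d/2\}\ge\gamma^{-2}$. For every score-based learner, there is an adaptive environment with $K=2$ and margin $\gamma$ such that*

$$
\mathbb E\,M_T(\gamma)\ge\frac{\sqrt n}{32\gamma}.
$$

Thus (1) is optimal among score-based learners in high dimension. Changing the training loss or the stepsize of a linear scorer cannot produce a logarithmic bound.

**Learners in a fixed dimension.** When $T$ is much larger than $d$, most rounds can be discarded.

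**Theorem 9.** *Suppose Assumption 1, and fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. There is a learner whose time per round is polynomial in $d$, $K$, $1/\gamma$, and $\ln(1/\delta)$ such that, with probability at least $1-\delta$,*

$$
\sup_{T\ge1}M_T(\gamma)=O\!\left(\frac{\ln(2d/\delta)}{\gamma^2}+\frac1{\gamma^4}\right).
$$

## 5 Discussion and open problems

**Comparison with Joshi et al. [10].** Their learner weights candidate rewards, one of which must be correct. Our anchors need not approximate $w_*$ at all. Each accounts for the loss of a single round through (6), which is why a nearly linear number of anchors suffices. Their result applies to arbitrary finite reward classes, whereas ours relies on linearity.

**Imperfect demonstrations.** Fix any $w_*\in\mathbb B$, and let $\Delta_t:=\max_{x\in X_t}\langle w_*,x-x_t\rangle$ be the demonstrator's suboptimality. Then $C_T(w_*)\le\sum_t\Delta_t^2$. If the learner's answer is suboptimal by at least $\gamma$, then $\langle w_*,g_t\rangle\ge\gamma/2$ or $\Delta_t\ge\gamma/2$. By Theorem 5, the number of such rounds is

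$$
O\!\left(\frac{\ln(2T/\delta)}{\gamma^2}+\frac{1+\sum_{t\le T}\Delta_t^2}{\gamma^4}\right).
$$

The learner needs no knowledge of the $\Delta_t$.

**The stochastic case.** Suppose that the pairs $(X_t,x_t)$ are i.i.d. and satisfy Assumption 1 for a fixed $w_*$. After $T\ge2$ rounds, answer a fresh question using rule (2) from a uniformly chosen round. The probability of a $\gamma$-mistake is $\mathbb E\,M_T(\gamma)/T$. By Corollary 6 with $\delta=1/T$, this is at most $\varepsilon$ after $O(\varepsilon^{-1}(\gamma^{-2}\ln(1/\varepsilon)+\gamma^{-4}))$ demonstrations. The bound obtained from (1) is $O(\varepsilon^{-2}\gamma^{-2})$.

**Dependency on $\gamma$.** Because of the additive term, Corollary 6 improves on (1) only when $T$ is at least of order $\gamma^{-6}$. Theorem 7(a) shows that this term is not statistically necessary. We do not know whether it can be removed in polynomial time.

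**Dependency on $K$.** Our mistake bounds do not depend on $K$, but our running time does. Theorem 8 rules out answering with the maximizer of one linear objective computed from past rounds. Whether polynomially many calls to a linear optimization oracle suffice for a logarithmic bound remains open.

## A Technical lemmas

**Proof of Proposition 4.** Fix round $t$ and define the matrix $\Gamma_{x,x'}:=\Phi(g_{1:t-1},x-x')$ for $x,x'\in X_t$. Since $\Phi$ is balanced, $\Gamma_{x,x'}+\Gamma_{x',x}\le2\Phi(g_{1:t-1})$. With $p$ and $q$ ranging over $\triangle(X_t)$, the minimax theorem gives

$$
\min_q\max_p\,p^\top\Gamma q=\max_p\min_q\,p^\top\Gamma q\le\max_p\,p^\top\Gamma p\le\Phi(g_{1:t-1}).
$$

The demonstration is fixed before $\hat x_t$ is drawn. Conditionally on the past, $X_t$, and $x_t$, the expectation of $\Phi(g_{1:t})$ is thus $(\Gamma q_t)_{x_t}\le\Phi(g_{1:t-1})$. Finally, Ville's inequality [19] states that a nonnegative supermartingale starting at a value at most one ever exceeds $1/\delta$ with probability at most $\delta$. ∎

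The next two lemmas hold for an arbitrary sequence $g_1,\dots,g_T\in\mathbb B$. For a fixed $\eta\in(0,1]$, let

$$
P_t:=I-\eta g_tg_t^\top,\qquad v_{s,t}:=P_t\cdots P_{s+1}g_s,\qquad c_{s,t}:=\langle v_{s,t-1},g_t\rangle,
$$

where $v_{s,s}=g_s$ and $c_{s,t}$ is defined for $s<t$. These are the probes and coefficients in (3) for an anchor with filter rate $\eta$ created in round $s$.

**Lemma 10** (Forward and backward energy). *The following statements hold.*

*(a) For every $s$, we have $|c_{s,t}|\le1$ for all $t>s$, and $\eta\sum_{t=s+1}^Tc_{s,t}^2\le1$.*

*(b) For every $t$ and $z\in\mathbb B$, we have $\eta\sum_{s=1}^t\langle z,v_{s,t}\rangle^2\le1$.*

*(c) For every $t$, we have $\eta\sum_{s=1}^{t-1}c_{s,t}^2\le1$.*

**Proof.** For every vector $v$,

$$
\|v\|^2-\|P_tv\|^2=\eta\,(2-\eta\|g_t\|^2)\langle v,g_t\rangle^2\ge\eta\langle v,g_t\rangle^2. \tag{7}
$$

Applying (7) to $v=v_{s,t-1}$ shows that the norm of the probe never increases, so $|c_{s,t}|\le1$. Summing over $t$ proves (a).

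For (b), set $z_t:=z$ and $z_{s-1}:=P_sz_s$ for $s=t,\dots,1$. The matrices are symmetric, so

$$
\langle z,v_{s,t}\rangle=\langle P_{s+1}\cdots P_tz,\,g_s\rangle=\langle z_s,g_s\rangle.
$$

By (7), $\eta\langle z_s,g_s\rangle^2\le\|z_s\|^2-\|z_{s-1}\|^2$. Summing over $s$ proves (b). Statement (c) is (b) at time $t-1$ with $z=g_t$. ∎

**Lemma 11** (Wealth of an anchor). *Consider an anchor with learning rate $\lambda$ created in round $s\le T$. For every $w\in\mathbb B$, with $r_t:=\langle w,g_t\rangle$,*

$$
\sum_{t=s+1}^T\min\{\lambda a_t[r_t]_+,1\}\le3\left(\ln W_T+\lambda\Big(1+\sqrt{C_T(w)}\Big)\right).
$$

**Proof.** Let $h(z):=\ln(2\sigma(z))$. This function is concave, with $h(0)=0$, $h(1)>1/3$, and $h'(z)=\sigma(-z)\in(0,1)$. Therefore

$$
h(z)\ge\tfrac13\min\{[z]_+,1\}-[-z]_+\quad\text{for all $z\in\mathbb R$.} \tag{8}
$$

Let $f_t(u):=h(a_t\langle u,g_t\rangle)$ and $\nabla_t:=\nabla f_t(u_{t-1})$. By (3),

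$$
u_t=u_{t-1}+\lambda\nabla_t,\qquad\|\nabla_t\|\le a_t,\qquad\ln W_T=\sum_{t=s+1}^Tf_t(u_{t-1}).
$$

Concavity gives

$$
f_t(\lambda w)-f_t(u_{t-1})\le\langle\nabla_t,\lambda w-u_{t-1}\rangle
=\frac{\|u_{t-1}-\lambda w\|^2-\|u_t-\lambda w\|^2}{2\lambda}+\frac\lambda2\|\nabla_t\|^2.
$$

We have $u_s=0$, and Lemma 10(a) gives $\sum_ta_t^2\le1$. Summing over $t$ yields

$$
\sum_{t=s+1}^Th(\lambda a_tr_t)\le\ln W_T+\lambda.
$$

Now apply (8), and note that $\sum_ta_t[-r_t]_+\le\sqrt{C_T(w)}$ by the Cauchy–Schwarz inequality. ∎

## B Proof of Theorem 5

**Lemma 12.** *Let $\delta\in(0,1)$, and let $g_1,\dots,g_T\in\mathbb B$ satisfy $\Phi_{\mathrm{anc}}(g_{1:T})\le1/\delta$. Then (5) holds for all $w\in\mathbb B$ and $\gamma\in(0,1]$.*

**Proof.** Fix $w$ and $\gamma$, and write

$$
r_t:=\langle w,g_t\rangle,\qquad\rho_t:=[r_t-\gamma]_+,\qquad L:=\ln\frac{2T^4}\delta,\qquad\kappa:=1+\sqrt{C_T(w)}.
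$$

Every anchor created in a round $s\le T$ has $W_T\le1/(\pi_s\delta)$, and hence $\ln W_T\le L$.

*Choice of the rates.* Let $i\ge0$ be the smallest integer with $\lambda:=2^i\ge L/\kappa$, and put $Z:=3(L+\lambda\kappa)$. Since $\lambda\le\max\{1,2L/\kappa\}$, we have

$$
Z/\lambda\le6\kappa\qquad\text{and}\qquad Z\le9L+3\kappa. \tag{9}
$$

Let $j$ be the smallest integer with $2^j\ge Q:=36L+88\kappa^2/\gamma^2$, and put $\eta:=2^{-j}$. Then $i\le j$, $2^j\le2Q$, and

$$
\eta Z\le\frac14,\qquad7\kappa\sqrt\eta\le\frac{7\gamma}{\sqrt{88}}\le\frac{3\gamma}4. \tag{10}
$$

Let $S:=\{s:2^j\le s\le T\}$, which may be empty. For each $s\in S$, the triple $(i,j,s)$ is an anchor with weights $a_{s,t}=\sqrt\eta\,|c_{s,t}|$.

*A bound for each round.* For $s\in S$, define the exceptional rounds

$$
H_s:=\{t:\ s<t\le T,\ \lambda a_{s,t}r_t\ge1\}\subseteq S.
$$

Lemma 11 and (9) imply

$$
|H_s|\le Z,\qquad\sum_{t>s,\ t\notin H_s}a_{s,t}[r_t]_+\le\frac Z\lambda\le6\kappa.
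$$

In addition, $\sum_{t>s}a_{s,t}[-r_t]_+\le\kappa$ by Lemma 10(a) and the Cauchy–Schwarz inequality. Set

$$
b_s:=\langle w,v_{s,T}\rangle,\qquad m_s:=\eta\sum_{t\in H_s}|c_{s,t}|\,\rho_t.
$$

Since $v_{s,T}=g_s-\eta\sum_{t>s}c_{s,t}g_t$, we obtain

$$
\begin{aligned}
r_s&=b_s+\eta\sum_{t>s}c_{s,t}r_t\\
&\le|b_s|+\sqrt\eta\sum_{t>s,\ t\notin H_s}a_{s,t}|r_t|+\eta\sum_{t\in H_s}|c_{s,t}|(\gamma+\rho_t)
&&(0<r_t\le\gamma+\rho_t\text{ on }H_s)\\
&\le|b_s|+7\kappa\sqrt\eta+\eta Z\gamma+m_s
&&(|c_{s,t}|\le1)\\
&\le|b_s|+\gamma+m_s.
&&(\text{by (10)})
\end{aligned}
$$

Consequently,

$$
\rho_s\le|b_s|+m_s\quad\text{for every $s\in S$.} \tag{11}
$$

*Summing the squares.* Lemma 10(b) gives $\sum_{s\in S}b_s^2\le1/\eta$. By the Cauchy–Schwarz inequality, Lemma 10(c), and (10),

$$
\sum_{s\in S}m_s^2\le\eta^2Z\sum_{s\in S}\sum_{t\in H_s}c_{s,t}^2\rho_t^2
\le\eta^2Z\sum_{t\in S}\rho_t^2\sum_{s<t}c_{s,t}^2
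\le\eta Z\sum_{t\in S}\rho_t^2\le\frac14\sum_{t\in S}\rho_t^2.
$$

Let $R:=(\sum_{s\in S}\rho_s^2)^{1/2}$. The triangle inequality and (11) yield $R\le\eta^{-1/2}+R/2$, so $R^2\le4\cdot2^j$. Fewer than $2^j$ rounds lie outside $S$, and each has $\rho_t\le1$. Therefore

$$
\sum_{t=1}^T\rho_t^2\le5\cdot2^j\le10Q=360L+\frac{880\kappa^2}{\gamma^2}.
$$

The claim follows from $L\le4\ln(2T/\delta)$ and $\kappa^2\le2(1+C_T(w))$. ∎

**Proof of Theorem 5.** By Proposition 4, with probability at least $1-\delta$, the hypothesis of Lemma 12 holds for all $T$. ∎

**Proof of Corollary 6.** Let $r_t:=\langle w_*,g_t\rangle$. Assumption 1 gives $C_T(w_*)=0$. Whenever $r_t\ge\gamma$,

$$
[r_t-\gamma/2]_+^2\ge\frac{r_t^2}4\ge\frac{\gamma r_t}4\ge\frac{\gamma^2}4.
$$

Applying (5) with $\gamma/2$ in place of $\gamma$ bounds both $M_T(\gamma)$ and $\sum_{t:\,r_t\ge\gamma}r_t$ as claimed. With margin $\gamma$, all other rounds have $r_t=0$. ∎

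## C Proof of Theorem 7

**Upper bound.** We use reward hedging [6, 10] with a Gaussian prior, analyzed by the change of measure used for PAC-Bayesian margin bounds [12]. Let

$$
\Lambda:=\ln(e+\gamma^2T),\qquad\nu^2:=\frac{\gamma^2}{8\Lambda},\qquad
\psi(z):=\tfrac12\operatorname{sign}(z)\,\mathbb 1[|z|\ge\gamma/2].
$$

With $\xi\sim\mathcal N(0,\nu^2I)$, define

$$
\Phi(g_{1:t}):=\mathbb E_\xi\prod_{s=1}^t\big(1+\psi(\langle\xi,g_s\rangle)\big).
$$

This potential is balanced because $\psi$ is odd. Fix a realized sequence $g_{1:T}$, and write $r_t:=\langle w_*,g_t\rangle\ge0$ and $\zeta_t:=\langle\xi,g_t\rangle$. Shifting the Gaussian by $w_*$ and applying Jensen's inequality gives

$$
\begin{aligned}
\ln\Phi(g_{1:T})
&=\ln\mathbb E_\xi\left[\exp\left(-\frac{2\langle w_*,\xi\rangle+\|w_*\|^2}{2\nu^2}\right)\prod_{t=1}^T\big(1+\psi(r_t+\zeta_t)\big)\right]\\
&\ge-\frac1{2\nu^2}+\sum_{t=1}^T\mathbb E_\xi\ln\big(1+\psi(r_t+\zeta_t)\big).
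\end{aligned}
$$

Each factor $1+\psi(r_t+\zeta_t)$ is at least $1/2$. If $\zeta_t>-\gamma/2$, it is at least $1$, and it equals $3/2$ when also $r_t\ge\gamma$. Thus

$$
\ln\big(1+\psi(r_t+\zeta_t)\big)\ge\ln(3/2)\,\mathbb 1[r_t\ge\gamma]-(\ln3)\,\mathbb 1[\zeta_t\le-\gamma/2].
$$

The Gaussian tail bound gives $\Pr_\xi(\zeta_t\le-\gamma/2)\le e^{-\Lambda}\le1/(\gamma^2T)$. Combining these estimates,

$$
\ln(3/2)\,M_T(\gamma)\le\ln\Phi(g_{1:T})+\frac{4\Lambda+\ln3}{\gamma^2}.
$$

For the learner generated by $\Phi$, Proposition 4 and Jensen's inequality give $\mathbb E\ln\Phi(g_{1:T})\le0$. Since $\Lambda\ge1$ and $(4+\ln3)/\ln(3/2)<13$, statement (a) follows.

**Lower bound.** Let $k:=\lfloor1/(2\gamma^2)\rfloor$ and $\ell:=\lfloor\log_2(n/k)\rfloor$. Then

$$
k\ge\frac1{4\gamma^2},\qquad\ell\ge\lfloor\log_2(2\gamma^2n)\rfloor\ge\frac12\log_2(2\gamma^2n).
$$

Take $k$ disjoint groups of $2^\ell$ standard basis vectors, and run a knockout tournament in each group. A match between $e$ and $e'$ is a round with $X_t=\{e/\sqrt2,\,e'/\sqrt2\}$. An independent fair coin decides the winner, which is the demonstration. This uses at most $n$ rounds and $n$ coordinates. Fill any remaining rounds with singleton sets.

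All coins can be tossed in advance. Let $w_*$ be $\sqrt2\gamma$ times the sum of the $k$ champions, so that $\|w_*\|^2=2\gamma^2k\le1$. In a match involving a champion, the demonstration has reward $\gamma$ and the other answer has reward zero. In every other match, both rewards are zero. Thus Assumption 1 holds with margin $\gamma$.

Each tournament has $2^{\ell-m}$ matches at level $m\in\{1,\dots,\ell\}$. In each match, the learner chooses the loser with probability $1/2$. Conditionally on the history through that match, the winner becomes champion with probability $2^{-(\ell-m)}$. Hence each level contributes $1/2$ expected mistakes, and $\mathbb E\,M_T(\gamma)=k\ell/2$. Since $M_T(\gamma)\le k\ell$, we also have $M_T(\gamma)\ge k\ell/4$ with probability at least $1/3$. This proves (b). ∎

## D Proof of Theorem 8

Let $k:=\lfloor1/(8\gamma^2)\rfloor\ge1/(16\gamma^2)$ and $N:=\lfloor\sqrt{n/k}\rfloor\ge\frac12\sqrt{n/k}$. We use $k$ blocks of $N^2$ rounds and fill any remaining rounds with singleton sets. Assign basis vectors $e_{b,1},\dots,e_{b,N}$ to block $b$, and a further basis vector $f_t$ to each round in a block. All these vectors are distinct, which requires $k(N+N^2)\le2n\le d$ coordinates.

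Before the interaction, draw independent uniform indices $J_b\in\{1,\dots,N\}$ and independent uniform signs $\epsilon_t\in\{\pm1\}$. Set

$$
w_*:=2\gamma\left(\sum_{b=1}^ke_{b,J_b}+\frac1N\sum_{t=1}^{kN^2}\epsilon_tf_t\right),
\qquad\text{so that}\qquad\|w_*\|^2=8\gamma^2k\le1.
$$

In round $t$ of block $b$, the environment computes the learner's vector $w_t$ and lets $i_t$ be the smallest index minimizing $\langle w_t,e_{b,i}\rangle$. It presents

$$
X_t:=\{0,x_t\},\qquad x_t:=\frac12\left(e_{b,i_t}-\frac1N\sum_{i=1}^Ne_{b,i}+\epsilon_tf_t\right).
$$

We have $0<\|x_t\|\le1$ and

$$
\langle w_*,x_t\rangle=\gamma\left(\mathbb 1[i_t=J_b]-\frac1N+\frac1N\right)=\gamma\,\mathbb 1[i_t=J_b].
$$

Thus Assumption 1 holds with margin $\gamma$.

The sign $\epsilon_t$ is independent of the preceding rounds, so $\epsilon_t\langle w_t,f_t\rangle\le0$ with probability at least $1/2$. On this event, $\langle w_t,x_t\rangle\le0$, because a minimum is at most an average. A score-based learner then has $q_t(0)\ge1/2$. Hence $\Pr(\hat x_t=0)\ge1/4$.

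The interaction does not depend on $J_b$, so each of the $kN^2$ rounds is a mistake with probability at least $1/(4N)$. We conclude that

$$
\mathbb E\,M_T(\gamma)\ge\frac{kN}4\ge\frac{\sqrt{kn}}8\ge\frac{\sqrt n}{32\gamma}.\qquad∎
$$

## E Extension to an infinite horizon

We prove Theorem 9 by passing only a bounded number of rounds to the anchors. Let

$$
D:=\frac{d\ln(4/\delta)}\gamma\ge1,\qquad N:=\lceil c_0D^5\rceil,\qquad\theta:=\frac{4d\ln(1+N)}N.
$$

For a sufficiently large absolute constant $c_0\ge1$,

$$
3600\,\theta\left(\sqrt N+\ln\frac{2N}\delta\right)<\gamma^2. \tag{12}
$$

Indeed, $\ln(2N/\delta)\le\ln N+D\le2\sqrt N$ and $d/\gamma^2\le D^2\le(N/c_0)^{2/5}$. The left-hand side of (12), divided by $\gamma^2$, is therefore at most $43200\,c_0^{-2/5}N^{-1/10}\ln(1+N)$. This is below one for large $c_0$. In particular, (12) implies $\theta\le1$.

**The learner.** Start with $A_0:=I$. If $g_t^\top A_{t-1}^{-1}g_t>\theta$, *keep* round $t$ and set $A_t:=A_{t-1}+g_tg_t^\top$. Otherwise, discard it and set $A_t:=A_{t-1}$. Define $\Phi(g_{1:t})$ to be $\Phi_{\mathrm{anc}}$ evaluated on the kept subsequence. The vectors $g_t$ and $-g_t$ are either both kept or both discarded, so $\Phi$ is balanced. We use the learner generated by $\Phi$.

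**Proof of Theorem 9.** Each kept round multiplies the determinant of $A_t$ by more than $1+\theta$. After $m$ kept rounds, every eigenvalue of $A_t$ is at most $1+m$. If $N$ rounds were kept, we would have

$$
2d\ln(1+N)=\frac{N\theta}2\le N\ln(1+\theta)\le d\ln(1+N),
$$

a contradiction. Hence fewer than $N$ rounds are ever kept, which proves the running-time claim.

By Proposition 4, with probability at least $1-\delta$, Lemma 12 applies to every prefix of the kept subsequence. Work on this event, and let $r_t:=\langle w_*,g_t\rangle\ge0$. As in Corollary 6, the number of $\gamma$-mistakes among the kept rounds is

$$
O\!\left(\frac{\ln(2N/\delta)}{\gamma^2}+\frac1{\gamma^4}\right)=O\!\left(\frac{\ln(2d/\delta)}{\gamma^2}+\frac1{\gamma^4}\right),
$$

where we used $\ln(1/\gamma)\le\gamma^{-2}$.

It remains to show that no discarded round is a $\gamma$-mistake. Apply Lemma 12 with threshold $N^{-1/4}$, and use $r^2\le2N^{-1/2}+2[r-N^{-1/4}]_+^2$ for $r\ge0$. For every $t$, this gives

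$$
w_*^\top A_tw_*\le1+\sum_{\text{kept }s\le t}r_s^2
\le1+2\sqrt N+3520\left(\ln\frac{2N}\delta+\sqrt N\right)
\le3600\left(\sqrt N+\ln\frac{2N}\delta\right).
$$

If round $t$ is discarded, the Cauchy–Schwarz inequality and (12) yield

$$
r_t^2\le\big(w_*^\top A_{t-1}w_*\big)\big(g_t^\top A_{t-1}^{-1}g_t\big)<\gamma^2.
$$

Thus all $\gamma$-mistakes occur in kept rounds, and the theorem follows. ∎
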